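# Recoverable robust minimum s-t cut problems with a fixed recovery parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $k$-Distance-Recoverable Robust minimum $s$-$t$ cut problem with interval costs and fixed $k$. It is polynomially solvable for $k=0$, but one recovery edge makes it NP-hard. For $k=1$ we give approximation ratios of $(1+\sqrt2)/2$ in undirected graphs and $1.4659\ldots$ in directed graphs, and prove that both are optimal under the Unique Games Conjecture. Under the same conjecture, for every fixed $k\ge2$ the optimal ratio is $2$ in directed graphs and lies between $1.36$ and $1.371$ in undirected graphs.

## 1 Introduction

Let $G=(V,E)$ be a directed or undirected graph, possibly with parallel edges, with two distinguished nodes $s$ and $t$. Following Kasperski, Kurpisz and Zieliński [10], we call $X\subseteq E$ an *$s$-$t$ cut* if $G-X$ has no path from $s$ to $t$. Thus a cut need not be minimal. The set of all $s$-$t$ cuts is denoted by $\Phi$.

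Each edge $e$ has a *first stage cost* $c^1_e\ge0$ and an uncertain second stage cost in $[\underline c_e,\overline c_e]\subseteq\mathbb R_+$. The scenario set $\mathscr S_I$ is the product of these intervals. We write $C^1(X)$, $C^S(X)$ and $\overline C(X)$ for the cost of $X$ in the first stage, under scenario $S$, and under the costs $\overline c_e$.

In the *$k$-Distance-Recoverable Robust* model [2, 10], a cut $X$ is bought first. Once the scenario is known, it is replaced by a cut $Y$ that has at most $k$ new edges:

$$k\text{-DIST-RR MINIMUM S-T CUT}:\quad \min_{X\in\Phi}C_{Dist}(X)=\min_{X\in\Phi}\Big\{C^1(X)+\max_{S\in\mathscr S_I}\ \min_{Y\in\Phi,\ |Y\setminus X|\le k}C^S(Y)\Big\}.\tag{1}$$

The upper bounds always form a worst scenario, so (1) is equivalent to

$$OPT_{Dist}=\min\{C^1(X)+\overline C(Y):\ X,Y\in\Phi,\ |Y\setminus X|\le k\}.\tag{2}$$

Throughout, $k$ is a constant. Then $C_{Dist}(X)$ and a best $Y$ can be found in polynomial time, by enumerating $Y\setminus X$ and computing minimum cuts. For $k=0$, a minimum cut for the costs $c^1_e+\overline c_e$ solves (2).

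In [10], cuts are studied only in the rent model, where interval uncertainty leaves the problem polynomially solvable. For the other problems considered there, the $k$-distance model with interval costs has been investigated. Spanning tree and selecting items are polynomially solvable [8, 11], assignment is W[1]-hard in $k$ [7], and shortest path is not approximable even for constant $k$, unless P=NP [2]. For cuts, the closest result we know is the NP-hardness of the incremental problem [17], in which the first cut is given and the permitted change is a part of the input.

We ask how well (1) can be approximated when only one edge, or a fixed number of edges, may be added. Let

$$\rho_u=\frac{1+\sqrt2}{2},\qquad\text{and let }\rho_d>1\text{ solve}\quad(\rho-1)\Big(1+\ln\frac{\rho}{\rho-1}\Big)=1.\tag{3}$$

The left side of the equation increases with $\rho$, so $\rho_d$ is unique. We obtain the following approximation thresholds.

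| | undirected graphs | directed graphs |
|---|---|---|
| $k=0$ | $1$ | $1$ |
| $k=1$ | $\rho_u=1.2071\ldots$ | $\rho_d=1.4659\ldots$ |
| fixed $k\ge2$ | between $1.36$ and $1.371$ | $2$ |

The algorithms are deterministic. The lower bounds are NP-hardness results that assume the Unique Games Conjecture (UGC) [12]. A proof of the conjecture has been announced in [16], but we keep it as an explicit assumption. We do not determine the exact threshold for undirected graphs and $k\ge2$.

The case $k=1$ turns out to contain the 3-terminal cut problem in undirected graphs and the linear 3-cut problem in directed graphs. Under the UGC their thresholds are $12/11$ [4, 9, 14] and $\sqrt2$ [1], so the recoverable problem is strictly harder than either. We use the simplex relaxation of [3], the analysis of roundings by cut densities from [9], and the passage from integrality gaps to hardness from [6, 14]. The new ingredients are a coupling of the rounding thresholds of the two stages and the path inequalities that show it to be optimal for $k=1$.

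## 2 k-Dist-RR s-t cut and labeling problems

This section relates (2) to a labeling problem and prepares the hardness proofs. For $U\subseteq V$, let $\delta(U)$ be the set of edges leaving $U$. In an undirected graph these are the edges with exactly one end in $U$. We write the costs of an edge as a pair $(c^1_e,\overline c_e)$.

An instance of $q$-LABELING, $q\in\{3,4\}$, is a graph with such costs and with terminals $t_1,\dots,t_q$. A *labeling* gives each node a label from $[q]$, and gives $t_i$ the label $i$. Let $U$ be the set of nodes labeled 1 or 4, and let $W$ be the set of nodes labeled 1 or 2. We minimize

$$C^1(\delta(U)\cup\delta(W))+\overline C(\delta(W)).\tag{4}$$

A labeling is determined by the pair $(U,W)$, and it avoids label 4 exactly when $U\subseteq W$. Labels of further nodes can be prescribed by merging these nodes with terminals.

We call the edges of $\delta(U)\cup\delta(W)$ *paid*. An undirected edge is paid when its ends have different labels. For $q=3$, an arc is paid when the label increases along it. We will use the inclusion

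$$\delta(U\cap W)\subseteq\delta(U)\cup\delta(W).\tag{5}$$

The next two propositions hold in both directed and undirected graphs.

**Proposition 1.** *A polynomial time $\rho$-approximation algorithm for* 4-LABELING *gives one for (1), for every fixed $k$. For $k=1$, an algorithm for* 3-LABELING *suffices.*

*Proof.* Prescribe label 1 for $s$ and label 3 for $t$. Enumerate all $F\subseteq E$ with $|F|\le k$, and all labels of the ends of $F$ for which no edge of $F$ leaves $U$. For each choice, run the algorithm on $G-F$. Let $X$ consist of the paid edges of $G-F$, and let $Y=\delta(W)\cup F$. Then $X$ and $Y$ contain all edges of $G$ leaving $U$ and $W$, respectively, and $Y\setminus X\subseteq F$. So $(X,Y)$ is feasible in (2), and it costs $\overline C(F)$ plus the cost of the labeling. We return the best pair.

Let $(X^*,Y^*)$ be optimal in (2), with $Y^*$ a minimal cut, and let $F=Y^*\setminus X^*$. Let $U$ and $W$ be the sets of nodes reachable from $s$ in $G-X^*$ and $G-Y^*$. Then $\delta(U)\subseteq X^*$ and $\delta(W)=Y^*$. Hence $(U,W)$ agrees with one of the enumerated choices, and its cost in $G-F$ is at most $OPT_{Dist}-\overline C(F)$. This proves the first claim.

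Let $k=1$. If $F=\emptyset$, we replace $U$ by $U\cap W$, which by (5) removes label 4 at no cost. Otherwise $F=\{(u,v)\}$ with $u\in W$ and $v\notin W$, and we have $u\notin U$ or $v\in U$.

If $u\notin U$, the same replacement works, since neither $u$ nor $v$ belongs to $U\cap W$. If $v\in U$, we reverse all arcs, exchange $s$ and $t$, and complement $U$ and $W$. This preserves $\Phi$, $\delta(U)$ and $\delta(W)$, and leads to the previous case. It is therefore enough to run the procedure with three labels on the instance and on its reverse. □

**Proposition 2.** *There is a polynomial time reduction, preserving approximation ratios, from* 3-LABELING *to (1) for every fixed $k\ge1$, and from* 4-LABELING *to (1) for every fixed $k\ge2$.*

*Proof.* Let $M$ exceed the sum of all costs in the given graph $G$. Set $s=t_1$ and $t=t_3$, and extend $G$ to $G'$ as follows.

- For $q=3$, add an edge $(t_1,t_2)$ with costs $(0,M)$, and $k$ parallel edges $(t_2,t_3)$ with costs $(M,0)$.
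- For $q=4$, add edges $(t_1,t_2)$ and $(t_4,t_3)$ with costs $(0,M)$. Add also one edge $(t_2,t_3)$ and $k-1$ parallel edges $(t_1,t_4)$, all with costs $(M,0)$.

A labeling $(U,W)$ gives the feasible pair $X=\delta_{G'}(U)\cup\delta_G(W)$, $Y=\delta_{G'}(W)$, whose cost equals (4).

Conversely, consider a feasible pair $(X,Y)$. If it costs at least $M$, then every labeling is cheaper. Otherwise $X$ contains no $(M,0)$-edge and $Y$ contains no $(0,M)$-edge. Each $(M,0)$-edge forms an $s$-$t$ path with a $(0,M)$-edge, so it belongs to $Y$. These $k$ edges exhaust $Y\setminus X$, and hence $Y\cap E\subseteq X$.

Let $U$ and $W$ be the sets of nodes reachable from $s$ in $G'-X$ and $G'-Y$. The added edges force $t_2\in W\setminus U$ and, for $q=4$, also $t_4\in U\setminus W$. Moreover, $\delta_G(U)\subseteq X$ and $\delta_G(W)\subseteq X\cap Y$. So $(U,W)$ is a labeling that costs no more than $(X,Y)$. For $q=3$ we finally replace $U$ by $U\cap W$. □

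Undirected 3-LABELING with costs $(1,0)$ is the 3-terminal cut problem, which is NP-hard and MAX SNP-hard [5]. Replacing every edge by two opposite arcs preserves the cost of each labeling with three labels. Proposition 2 thus gives the following theorem.

**Theorem 1.** *For every fixed $k\ge1$, problem (1) is strongly NP-hard and has no PTAS unless P=NP, in both directed and undirected graphs.*

We now introduce a relaxation for three of the labeling problems: directed with $q=3$, and undirected with $q=3$ or $q=4$. Let $\Delta$ be the simplex of probability vectors on $[q]$. For $x\in\Delta$ put $w(x)=1-x_1-x_2$, and define

$$\begin{aligned}&\text{undirected:}&& d(x,y)=\tfrac12\|x-y\|_1,&&\overline d(x,y)=|w(y)-w(x)|,\\ &\text{directed:}&& d(x,y)=\max\{0,\ w(y)-w(x),\ x_1-y_1\},&&\overline d(x,y)=\max\{0,\ w(y)-w(x)\}.\end{aligned}$$

We place each node $v$ at a point $x^v\in\Delta$, with $t_i$ at the $i$th vertex of $\Delta$, and minimize

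$$\sum_{e=(u,v)\in E}\big(c^1_e\,d(x^u,x^v)+\overline c_e\,\overline d(x^u,x^v)\big).\tag{6}$$

This can be written as a linear program. Its objective equals (4) when all nodes are placed at vertices of $\Delta$.

Let $V_N$ be the set of points of $\Delta$ whose coordinates are multiples of $1/N$. A *move* $i\to j$ shifts mass $1/N$ from coordinate $i$ to coordinate $j$. The grid $G_N$ has node set $V_N$ and an edge (or arc) $(x,y)$ whenever a move leads from $x$ to $y$. Its terminals are the vertices of $\Delta$. Given costs on $G_N$, let $\lambda$ be the value of (6) when each node is placed at itself, and let $OPT$ be the minimum cost of a labeling. We call $G_N$ with rational costs a *$\rho$-gap instance* if $OPT>\rho\lambda$.

Gap instances yield hardness by the method of [6, 14]. We include the argument, because the reduction must preserve our cost structure and the terminals. It uses two statements.

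*The UGC* [12]. A unique game is a bipartite graph with sides $A$ and $B$, with a permutation $\pi_{ab}$ of $[R]$ on every edge $ab$. An assignment $h:A\cup B\to[R]$ satisfies $ab$ if $h(a)=\pi_{ab}(h(b))$. The conjecture says that for each $\zeta>0$ there is $R$ for which it is NP-hard to decide whether some assignment satisfies a fraction at least $1-\zeta$ of the edges, or none satisfies more than a fraction $\zeta$.

*Majority Is Stablest* [15] (see also [13, Theorem 2.1]). Let $\Omega$ be a finite probability space. A *$\nu$-noisy pair* consists of a random $z\in\Omega^R$ and a copy $z'$ in which each coordinate is independently resampled with probability $\nu$. For each $\gamma\in(0,\frac12)$ there is $\chi>0$ with the following property. For all $\nu\in(0,1)$ and $\Omega$ there are $D$ and $\xi>0$, independent of $R$, such that

$$\mathbf E[g(z)(1-g(z'))]\ge\chi\sqrt\nu\tag{7}$$

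whenever $g:\Omega^R\to[0,1]$ has mean in $[\gamma,1-\gamma]$ and all its low-degree influences $\mathrm{Inf}^{\le D}_j(g)$ are at most $\xi$.

To obtain this form, let $Z,Z'$ be standard normal variables with correlation $1-\nu$, and let $\Pr[Z\le u]=\mathbf E g$. Up to an arbitrarily small error, the theorem of [15] bounds the left side of (7) from below by

$$\Pr[Z\le u<Z']=\frac1{2\pi}\int_0^{\arccos(1-\nu)}\exp\Big(\frac{-u^2}{1+\cos\psi}\Big)d\psi\ \ge\ \frac{\exp(-u^2)}{2\pi}\sqrt\nu .$$

We also use that $\mathrm{Inf}_j^{\le D}(g)$ is convex in $g$, is at most 1, and has sum at most $D$ over all $j$.

**Proposition 3.** *Assume the UGC. If one of the three labeling problems has a $\rho$-gap instance, then it is NP-hard to approximate within $\rho$.*

*Proof.* Fix the gap instance, and let $M$ exceed the sum of its costs. For an edge $e=(x,y)$ given by a move $i\to j$, let $\mu_e$ be the coupling of $x$ and $y$ that gives the pair $(i,j)$ with probability $1/N$ and two equal labels otherwise. The expected cost of $e$ under $\mu_e$ is its term in $\lambda$.

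Take $\gamma\in(0,\frac14)$, an integer $L\ge2$, $\nu=L^{-3}$, and a unique game with parameter $\zeta$. The new instance has nodes $(x,b,z)$, where $x\in V_N$, $b\in B$ and $z\in(\operatorname{supp}x)^R$. The nodes with $x=t_i$ are merged into the $i$th terminal. We write $[x,ab,z]$ for $(x,b,z\circ\pi_{ab})$.

Choose a uniformly random edge $ab$ of the game, and then a uniformly random edge $ab'$ at $a$. We create two kinds of edges.

1. For each edge $e=(x,y)$ of $G_N$, draw $R$ independent pairs $(z_j,z'_j)$ from $\mu_e$. Join $[x,ab,z]$ to $[y,ab',z']$ by an edge with the costs of $e$.
2. For each $x\in V_N$, draw a $\nu$-noisy pair $(z,z')$ over the distribution $x$. Join $[x,ab,z]$ and $[x,ab',z']$ by an edge with costs $(L^2,0)$. In the directed case use two opposite arcs, so that $L^2$ is paid exactly when the labels differ.

We include the edges of every outcome, with costs multiplied by the probability of that outcome.

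Suppose that $h$ satisfies a fraction at least $1-\zeta$ of the game. Give $(x,b,z)$ the label $z_{h(b)}$. If $ab$ and $ab'$ are satisfied, the two joined nodes get the labels $z_{h(a)}$ and $z'_{h(a)}$. So this labeling costs at most

$$\lambda+|V_N|/L+2\zeta(M+|V_N|L^2).\tag{8}$$

Suppose now that no assignment satisfies more than a fraction $\zeta$, and consider a labeling of cost at most $M$. Let $g_{x,a,i}(z)$ be the probability, over a random edge $ab$ at $a$, that $[x,ab,z]$ has label $i$. Choose $D$ and $\xi$ so that (7) holds for all the distributions $x\in V_N$. Call $a$ *influential* if $\mathrm{Inf}^{\le D}_j(g_{x,a,i})>\xi$ for some $x,i,j$, and in that case set $h(a)=j$.

For each $b$, list the coordinates that have low-degree influence at least $\xi/2$ on the indicator of some label on some block $(x,b,\cdot)$. The list has at most $8|V_N|D/\xi$ entries, and we draw $h(b)$ from it uniformly. Values of $h$ not defined in this way are arbitrary. By convexity, for at least a fraction $\xi/2$ of the edges $ab$ at an influential $a$, the list of $b$ contains $\pi_{ab}^{-1}(h(a))$. Hence

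$$\Pr[a\text{ is influential}]\le16|V_N|D\zeta/\xi^2 .$$

Call $a$ *decided* if every $x$ has a label $i$ with $\mathbf E g_{x,a,i}\ge1-\gamma$. If $a$ is neither influential nor decided, then some $g_{x,a,i}$ has mean in $[\frac14,1-\gamma]$. By (7), the edges of the second kind then cost at least $L^2\chi\sqrt\nu=\chi\sqrt L$, conditionally on $a$. Such nodes $a$ therefore have total probability at most $M/(\chi\sqrt L)$.

If $a$ is decided, its majority labels form a labeling of $G_N$. Both ends of a random edge of the first kind carry their majority labels with probability at least $1-2\gamma$. So the total cost is at least

$$(1-2\gamma)\Big(1-\frac{M}{\chi\sqrt L}-\frac{16|V_N|D\zeta}{\xi^2}\Big)OPT.\tag{9}$$

Labelings of cost above $M$ satisfy this bound trivially. Choosing first $\gamma$, then $L$, and then $\zeta$, we make (8) and (9) arbitrarily close to $\lambda$ and $OPT$. □

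## 3 1-Dist-RR s-t cut problem

We now determine the thresholds for $k=1$, beginning with the negative results.

**Proposition 4.** *Undirected* 3-LABELING *has a $\rho$-gap instance for each $\rho\in(1,\rho_u)$. Directed* 3-LABELING *has one for each $\rho\in(1,\rho_d)$.*

*Proof.* Suppose that there is none, and fix a large $N$. By continuity, $OPT\le\rho\lambda$ for all nonnegative real costs on $G_N$. By the minimax theorem, there is a random labeling such that every edge $e$ satisfies

$$\Pr[e\text{ is paid}]\le\rho\,d(e),\qquad\Pr[e\in\delta(W)]\le\rho\,\overline d(e).\tag{10}$$

The $i$th *level* consists of the nodes $x$ with $w(x)=i/N$. The edges inside a level have $\overline d=0$ and connect it, strongly so in the directed case. Hence $W$ is almost surely a union of levels. It contains level 0 and does not contain level $N$.

Let $T$ be the first level outside $W$, and put $p_i=\Pr[T=i]$ and $Q_i=\Pr[T\le i]$. If $T=i$, then all edges from level $i-1$ to level $i$ are paid. In particular, $p_i\le\rho/N$.

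For $i\in[N]$, let $P_i$ be the following path from $t_1$ to $t_2$:

- it ascends to level $i$ by $i$ moves $1\to3$;
- it repeats the pair of moves $3\to2$, $1\to3$ exactly $N-i$ times, oscillating between levels $i$ and $i-1$;
- it descends to $t_2$ by $i$ moves $3\to2$.

The path starts with label 1 and ends with label 2, so it always contains a paid edge.

*Directed graphs.* A move $1\to3$ has length $d=1/N$ and a move $3\to2$ has length 0, so $P_i$ has length 1. If $T=i$, then at least $N-i+1$ of its arcs are paid. Summing (10) along $P_i$ gives $1+(N-i)p_i\le\rho$. Together with $p_i\le\rho/N$, this yields, as $N\to\infty$,

$$1=\sum_ip_i\le\int_0^1\min\Big\{\rho,\frac{\rho-1}{1-w}\Big\}dw+o(1)=(\rho-1)\Big(1+\ln\frac\rho{\rho-1}\Big)+o(1).$$

This contradicts $\rho<\rho_d$.

*Undirected graphs.* Now $P_i$ has length 2. If $T<i$, then both its ascending and its descending part contain a paid edge. If $T=i$, then at least $2+2(N-i)$ of its edges are paid. Thus

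$$1+Q_i+2(N-i)p_i\le2\rho.$$

Put $r_i=2\rho-1-Q_i$. For $m=N-i\ge1$, the inequality reads $2m(r_{i-1}-r_i)\le r_i$. Since $r_0>0$, we obtain inductively

$$r_i\ge\frac{2m}{2m+1}\,r_{i-1}\ge\sqrt{\frac{m-1}{m}}\;r_{i-1}.$$

The product telescopes, and so

$$Q_i\le(2\rho-1)\Big(1-\sqrt{1-\tfrac{i}{N-1}}\Big),\qquad i<N.\tag{11}$$

We also have $1-Q_i\le\rho(1-i/N)$. Add the two inequalities, and let $N\to\infty$ with $\sqrt{1-i/N}\to(2\rho-1)/(2\rho)$. The result is $1\le\rho-1/(4\rho)$, which contradicts $\rho<\rho_u$. □

Propositions 2–4 imply the following theorem.

**Theorem 2.** *Assume the UGC. For $k=1$ and every $\varepsilon>0$, problem (1) is NP-hard to approximate within $\rho_u-\varepsilon$ in undirected graphs and within $\rho_d-\varepsilon$ in directed graphs.*

We turn to the positive results. All three labeling problems are handled by the same algorithm.

1. Solve the relaxation (6).
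2. Form the sets $W=\{v:\ w(x^v)\le\theta\}$ for $\theta\in[0,1)$. There are at most $|V|$ of them.
3. For each $W$, assign labels 1 and 2 by a minimum $t_1$-$t_2$ cut in $G[W]$ under the costs $c^1_e$. Outside $W$, use label 3 if $q=3$. If $q=4$, assign labels 3 and 4 by a minimum $t_3$-$t_4$ cut in $G-W$ under the same costs.
4. Return the cheapest labeling found.

The cost of the edges between $W$ and its complement depends only on $W$. Hence Step 3 finds a cheapest labeling with the given set $W$.

For the analysis, call $\sigma:[0,1]\to[0,1]$ a *profile* if it is continuous, nonincreasing and piecewise continuously differentiable, with $\sigma(0)=1$ and $\sigma(1)=0$.

**Proposition 5.** *Let $\sigma$ be a profile, let $\rho\ge1$, and put*

$$f(w)=\begin{cases}\rho-\sigma(w)&\text{directed},\ q=3,\\ \rho-\frac12\sigma(w)&\text{undirected},\ q=3,\\ \rho-\frac12\sigma(w)-\frac12\sigma(1-w)&\text{undirected},\ q=4.\end{cases}\tag{12}$$

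*If $\int_0^1f=1$ and $f(w)\ge-(1-w)\sigma'(w)$ almost everywhere, then the algorithm has approximation ratio $\rho$.*

*Proof.* It suffices to construct a random labeling whose set $W$ is as in Step 2 and whose expected cost is at most $\rho$ times (6).

We first couple two thresholds. Let $\tau$ be uniform on $[0,1]$, and let $\eta$ be independent of $\tau$ with $\Pr[\eta>w]=\sigma(w)$. If $\eta\le1-\tau$, set $\theta=\eta$. This event contributes $-(1-w)\sigma'(w)\le f(w)$ to the density of $\theta$. Otherwise draw $\theta$ with density proportional to $f(w)+(1-w)\sigma'(w)$. Then $\theta$ has density $f$.

If $\tau\le1-w$ and $\eta<w$, then $\theta=\eta<w$. Therefore

$$\Pr[\tau\in I,\ \theta\ge w]\le\sigma(w)\,|I|\qquad\text{for every interval }I\subseteq[0,1-w].\tag{13}$$

For $q=4$ the density $f$ is symmetric about $\frac12$. So we can also draw $\tau'$, conditionally on $\theta$, in such a way that $(1-\theta,\tau')$ has the same distribution as $(\theta,\tau)$.

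In the directed case let $i=1$. In the undirected case choose $i\in\{1,2\}$, and for $q=4$ also $j\in\{3,4\}$, uniformly and independently of everything else. We label every point $x\in\Delta$ as follows.

- If $w(x)\le\theta$, then $x$ gets label $i$ when $x_i>\tau$, and the other label of $\{1,2\}$ otherwise.
- If $w(x)>\theta$ and $q=3$, then $x$ gets label 3.
- If $w(x)>\theta$ and $q=4$, then $x$ gets label $j$ when $x_j>\tau'$, and the other label of $\{3,4\}$ otherwise.

The terminals get their own labels almost surely. Since $f\le\rho$, an edge $(x,y)$ leaves $W$ with probability at most $\rho\,\overline d(x,y)$. It remains to show that it is paid with probability at most $\rho\,d(x,y)$.

If $(x,y)$ is paid, then so is some step of any sequence of points leading from $x$ to $y$. We choose a sequence of arbitrarily short steps whose lengths add up to $d(x,y)$. In the directed case we subdivide the segment from $x$ to $y$. In the undirected case each step shifts mass from one coordinate in which $x$ exceeds $y$ to one in which $y$ exceeds $x$. It is now enough to show that a step of length $\varepsilon$ is paid with probability at most $(\rho+o(1))\varepsilon$, uniformly as $\varepsilon\to0$.

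Consider a directed step $(x,y)$, and let $w=w(x)$. The label can increase only if $w\le\theta<w(y)$, or if $\theta\ge w$ and $y_1\le\tau<x_1$. Since $x_1\le1-w$, inequality (13) bounds the probability by

$$\varepsilon\big(f(w)+\sigma(w)+o(1)\big)=\varepsilon(\rho+o(1)).$$

Consider an undirected step. If it shifts mass within $\{1,2\}$ or within $\{3,4\}$, then $w$ does not change. The step is paid only if $\tau$, respectively $\tau'$, falls into an interval of length $\varepsilon$. This has probability $\varepsilon\le\rho\varepsilon$.

Otherwise the step shifts mass between some $i_0\in\{1,2\}$ and some $j_0\ge3$, and its ends have values $w$ and $w+\varepsilon$. It is paid only in one of the following events:

- $w\le\theta<w+\varepsilon$;
- $\theta\ge w+\varepsilon$, $i=i_0$, and $\tau$ lies in a given subinterval of $[0,1-w]$ of length $\varepsilon$;
- $q=4$, $\theta<w$, $j=j_0$, and $\tau'$ lies in a given subinterval of $[0,w+\varepsilon]$ of length $\varepsilon$.

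By (13), their probabilities are at most $\varepsilon(f(w)+o(1))$, $\frac\varepsilon2\sigma(w)$ and $\frac\varepsilon2\sigma(1-w-\varepsilon)$. The last term is absent for $q=3$. By (12), the sum is $\varepsilon(\rho+o(1))$. All error terms are uniform, because $f$ and $\sigma$ are uniformly continuous. □

**Theorem 3.** *For $k=1$, problem (1) has a deterministic polynomial time approximation algorithm with ratio $\rho_u$ in undirected graphs and $\rho_d$ in directed graphs.*

*Proof.* Let $(\rho,\kappa)=(\rho_u,\frac12)$ in the undirected case and $(\rho,\kappa)=(\rho_d,1)$ in the directed case. Define

$$f(w)=\min\{\rho,\ (\rho-\kappa)(1-w)^{-\kappa}\},\qquad\sigma(w)=\frac{\rho-f(w)}{\kappa},$$

with $f(1)=\rho$. Then $\sigma$ is a profile and (12) holds. Where $f<\rho$ we have $-(1-w)\sigma'(w)=f(w)$, and elsewhere $\sigma$ is constant. The integral of $f$ equals $\rho-1/(4\rho)$ for $\kappa=\frac12$, and $(\rho-1)(1+\ln\frac{\rho}{\rho-1})$ for $\kappa=1$. By (3), it is 1 in both cases. Propositions 5 and 1 complete the proof. □

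## 4 k-Dist-RR s-t cut problem for k ≥ 2

With two recovery edges the cuts $\delta(U)$ and $\delta(W)$ can be forced to cross. We show that, under the UGC, this raises the threshold in both classes of graphs.

**Proposition 6.** *Undirected* 4-LABELING *has a $1.36$-gap instance.*

*Proof.* Let $\rho=1.36$ and suppose that there is none. Let $N$ be large and even. As in the proof of Proposition 4, there is a random labeling of $G_N$ satisfying (10), and its set $W$ is a union of levels. Define $T$, $p_i$ and $Q_i$ as before.

If $W$ contains a level above $T$, we give label 3 to all nodes from level $T$ up to the highest level in $W$. This creates no new paid edge between consecutive levels, since the edges on both boundaries of the relabeled region were already paid. Only edges between consecutive levels are used below. We may therefore assume that $W$ consists exactly of the levels below $T$. The paths $P_i$ are still present, so (11) holds.

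For $i\le N/2$, let $H_i$ be the union of three paths:

- the path from $t_1$ to $t_4$ formed by $N$ moves $1\to4$;
- the path from $t_2$ to $t_3$ formed by $N$ moves $2\to3$;
- a *bridge* from the node of level $i$ on the first path to the node of level $i$ on the second, formed by $i$ pairs of moves $4\to2$, $1\to3$, followed by $N-2i$ pairs of moves $3\to2$, $1\to3$.

The bridge has $2(N-i)$ edges, all between levels $i-1$ and $i$. Each of the first two paths has a paid edge between levels $T-1$ and $T$.

If $T>i$, then the path from $t_1$ to $t_2$ through the bridge lies inside $W$, and it contains a third paid edge. If $T<i$, then the path from $t_4$ to $t_3$ through the bridge lies outside $W$, and again there is a third paid edge. If $T=i$, then the whole bridge is paid. By (10),

$$3+\big(2(N-i)-1\big)p_i\le\rho\Big(2+\frac{2(N-i)}N\Big),\qquad\text{and so}\qquad Np_i\le1.36-\frac{0.14}{1-i/N}+O(1/N).$$

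We use (11) for $i=\lfloor0.41N\rfloor$, and the last inequality for the remaining $i\le N/2$. This gives

$$\Pr[T\le N/2]\le1.72\,(1-\sqrt{0.59})+1.36\cdot0.09-0.14\ln1.18+o(1)=0.4980\ldots+o(1).$$

Exchanging 1 with 4 and 2 with 3, both as labels and as coordinates, preserves paid edges and lengths and replaces $T$ by $N+1-T$. Hence the same bound holds for $\Pr[T>N/2]$. For large $N$ the two probabilities add up to less than 1, a contradiction. □

**Theorem 4.** *Assume the UGC and fix $k\ge2$. Problem (1) is NP-hard to approximate within $1.36$ in undirected graphs, and within $2-\varepsilon$, for every $\varepsilon>0$, in directed graphs.*

*Proof.* The first claim follows from Propositions 2, 3 and 6.

For the second we use the BICUT problem. Given a directed graph and two nodes $a,b$, it asks for the fewest arcs whose removal leaves no path from $a$ to $b$ and none from $b$ to $a$. Under the UGC it is NP-hard to approximate within $2-\varepsilon$ [13, Corollary 1.2].

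Give every arc the costs $(1,0)$, set $t_2=a$ and $t_4=b$, and add isolated nodes $t_1$ and $t_3$. In every labeling $a\in W\setminus U$ and $b\in U\setminus W$, so the paid arcs form a bicut. Conversely, remove a bicut, and let $W$ and $U$ consist of $t_1$ together with the nodes reachable from $a$ and from $b$, respectively. All paid arcs of this labeling belong to the bicut. Thus BICUT is a special case of directed 4-LABELING, and Proposition 2 applies. □

**Theorem 5.** *For every fixed $k$, problem (1) has a deterministic polynomial time approximation algorithm with ratio $1.371$ in undirected graphs and $2$ in directed graphs.*

*Proof.* In a directed graph, let $X_0$ be a minimum $s$-$t$ cut under the costs $c^1_e$. For each $F\subseteq E$ with $|F|\le k$, let $Z_F$ be a minimum $s$-$t$ cut of $G-F$ under the costs $c^1_e+\overline c_e$. The pair $(X_0\cup Z_F,\ Z_F\cup F)$ is feasible in (2), and we return the best such pair.

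Let $(X^*,Y^*)$ be optimal and let $F=Y^*\setminus X^*$. Then $X^*\cap Y^*$ is an $s$-$t$ cut of $G-F$. So the pair obtained for this $F$ costs at most

$$C^1(X^*)+C^1(X^*\cap Y^*)+\overline C(Y^*)\le2\,OPT_{Dist}.$$

For undirected graphs we apply Proposition 5 with $q=4$. Given $\rho$, put $b=2\rho-1$ and $\varphi=\arccos(\rho/b)$. The continuous function

$$J(\rho)=2(\rho-1)+b\,\Big(\frac\pi2-2\varphi\Big)\sin\varphi$$

has the values $J(4/3)=0.950\ldots$ and $J(1.371)=1.001\ldots$ Hence there is $\rho\in(4/3,1.371)$ with $J(\rho)=1$. For this $\rho$ we have $\varphi<\pi/4$. Let $w_0=\sin^2\varphi<\frac12$ and

$$\sigma(w)=\begin{cases}2\rho-b/\sqrt{1-w},&0\le w\le w_0,\\ \rho-b\sin\varphi\,\sqrt{w/(1-w)},&w_0\le w\le1-w_0,\\ 0,&1-w_0\le w\le1.\end{cases}$$

The pieces agree at $w_0$ and $1-w_0$ because $b\cos\varphi=\rho$, so $\sigma$ is a profile. The function $f$ in (12) is symmetric about $\frac12$, and

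$$f(w)=\frac{b}{2\sqrt{1-w}}\ \text{ on }[0,w_0],\qquad f(w)=\frac{b\sin\varphi}{2\sqrt{w(1-w)}}\ \text{ on }[w_0,1-w_0].$$

Differentiation gives $f(w)=-(1-w)\sigma'(w)$ on both intervals. On $[1-w_0,1]$ we have $f>0$ and $\sigma'=0$. Finally,

$$\int_0^1f=2b(1-\cos\varphi)+b\Big(\frac\pi2-2\varphi\Big)\sin\varphi=J(\rho)=1 .$$

Propositions 5 and 1 now give the ratio $\rho<1.371$. □
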